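# Exact Minimax Risk under Dual Spectral Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor has dual spectral sparsity when few of its transformed slices are active and each active slice is nearly low-rank. Wang et al. (2026) determined the Gaussian minimax risk of two such classes up to constant factors, under side conditions for the soft class, and left efficient attainment open. We determine the risk up to a factor $1+O(d^{-1/32})$, where $d$ is the larger slice dimension. The result holds for any number of slices and for every class that is closed under permuting slices and decreasing their singular values. One polynomial-time estimator attains this risk without knowing the class, up to an exponentially small remainder. For $s$ active $d\times d$ slices of rank $r=o(d)$ among $m$, the constant is explicit and has a phase transition: locating the active slices costs nothing to first order until $\log(m/s)$ reaches $(3/4-\log 2)rd$. For $\ell_p(S_q)$ balls we obtain the rate at every radius and evaluate the constant in the main sparse regimes.

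## 1. Introduction

The tensor singular value decomposition (t-SVD) transforms a tensor along its third mode and treats the resulting frequency slices as matrices (Kernfeld et al., 2015). Wang et al. (2026) observed that the energy of real tensors concentrates on few slices, and on few singular values within each slice. They modeled this by a hard class $\mathbf T_{0,0}(s,r)$ and a soft class $\mathbf T_{p,q}(R)$.

**Beyond Rates.** Their Theorem 4.2 gives the order of the minimax risk. For the hard class it is $\frac{\sigma^2}{n}(s\log\frac{em}{s}+srd)$, a selection cost plus an estimation cost. A bound up to constants cannot show whether the two costs really add. The soft rate is established for a restricted range of radii. The upper bounds use nonconvex least squares, and Appendix C.5 of that paper suggests a gap between statistical and computational limits.

**Main Research Questions.**

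**RQ1 (Modeling):** *Which features of a slice determine its contribution to the risk?*

**RQ2 (Theory):** *What is the minimax risk, including its leading constant?*

**RQ3 (Algorithm):** *Can it be attained efficiently when the class is unknown?*

**Contributions.**

- **Hidden and Visible Slices (RQ1).** We describe a slice by its Kullback–Leibler divergence from noise and its Bayes risk, both under random rotation. A slice with small divergence can be hidden and costs its whole energy. Any other slice costs its Bayes risk (Section 3).
- **Exact Risk (RQ2).** This rule gives the minimax risk of every spectral class (Theorem 4.1). It yields rates without side conditions (Corollary 4.2) and explicit constants (Theorem 4.3).
- **Efficient Adaptation (RQ3).** A procedure built from $O(md^{1/8})$ matrix SVDs attains the risk. Hence this model has no statistical–computational gap, even in the leading constant (Section 5).

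Section 2 fixes notation and Section 6 concludes. Appendix A discusses earlier work, and Appendices B and C contain the proofs.

## 2. Notations and Preliminaries

**Notations.** Tensors have size $d_1\times d_2\times m$, with $d:=d_1\ge d_2$. For a matrix $X$, we write $\|X\|$ for the Frobenius norm, $\|X\|_{\rm sp}$ for the spectral norm, $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values, and $X_{[r]}$ for the rank-$r$ truncated SVD. The letters $c,C,d_0$ denote absolute constants, $\asymp$ means equality up to such constants, and $a\sim b$ means $a/b\to1$. A matrix $Z$ has independent $\mathcal N(0,1)$ entries, so $\mathbb E\|Z\|_{\rm sp}\le2\sqrt d$.

**The t-SVD Framework.** Let $M$ be a fixed orthogonal transform along the third mode, and let $M(\underline{\mathbf L})_i$ be the $i$-th transformed slice. For $1\le s\le m$ and $1\le r\le d_2$, the class $\mathbf T_{0,0}(s,r)$ consists of the tensors with at most $s$ nonzero transformed slices, each of rank at most $r$. For $p,q\in(0,2)$,
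$$\mathbf T_{p,q}(R)=\Big\{\underline{\mathbf L}:\ \sum_i\Big(\sum_j\sigma_j(M(\underline{\mathbf L})_i)^q\Big)^{p/q}\le R\Big\}.$$

## 3. Modeling Spectral Classes

**Definition 3.1** (Spectral class). A nonempty set $\mathbf T$ of tensors is a *spectral class* if the following holds. Whenever $\underline{\mathbf L}\in\mathbf T$, $\pi$ is a permutation, and $\sigma_j(M(\underline{\mathbf L}')_i)\le\sigma_j(M(\underline{\mathbf L})_{\pi(i)})$ for all $i,j$, then $\underline{\mathbf L}'\in\mathbf T$.

Both classes above are spectral. So are tubal-rank and average-rank constraints, and all unions and intersections of spectral classes.

For a matrix $X$, let $X^\circ=UXV^\top$ with $U,V$ independent Haar orthogonal matrices. We call the law of $X^\circ$ the *orbit prior*, and set
$$\mathcal R(X)=\mathbb E\big\|X^\circ-\mathbb E[X^\circ\mid X^\circ+Z]\big\|^2,\qquad \mathcal K(X)=\mathrm{KL}(X^\circ+Z\,\|\,Z).$$

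**Definition 3.2** (Slice cost). At level $\ell\ge0$, the slice $X$ is *hidden* if $\mathcal K(X)\le\ell$ and *visible* otherwise. Its cost is
$$\psi_\ell(X)=\begin{cases}\|X\|^2,&X\text{ hidden},\\ \mathcal R(X),&X\text{ visible}.\end{cases}$$

Note that $\mathcal R(X)\le\psi_\ell(X)\le\|X\|^2$. We also use the cruder measures
$$A(X)=\sum_j\min\{\sigma_j(X)^2,d\},\qquad B(X)=A(X)+\min\{\|X\|^2,\ell\}.$$

## 4. Estimation under Dual Spectral Sparsity

**Challenges.** When selection and estimation have comparable costs, the leading constant depends on the exact detection boundary of a slice. That boundary depends on the whole spectrum of the slice, which is unknown and varies with the frequency.

### 4.1. Gaussian Location Model

We observe $n$ independent copies of $\underline{\mathbf L}^*+\underline{\mathbf E}$, where $\underline{\mathbf E}$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries and $\sigma$ is known. The minimax risk is
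$$\mathfrak M(\mathbf T)=\inf_{\hat{\underline{\mathbf L}}}\sup_{\underline{\mathbf L}^*\in\mathbf T}\mathbb E\|\hat{\underline{\mathbf L}}-\underline{\mathbf L}^*\|^2 .$$
Put $\varepsilon=\sigma/\sqrt n$ and $X_i=M(\underline{\mathbf L}^*)_i/\varepsilon$. By sufficiency and orthogonality, the data reduce to independent matrices $Y_i=X_i+Z_i$, $i\le m$. Define
$$s(\mathbf T)=\max\Big\{1,\ \max_{\mathbf T}\#\{i:\|X_i\|>1\}\Big\},\qquad \ell=\log\frac m{s(\mathbf T)},$$
$$\Psi(\mathbf T)=\sup_{\mathbf T}\sum_i\psi_\ell(X_i),\qquad \mathcal B(\mathbf T)=\sup_{\mathbf T}\sum_iB(X_i).$$

### 4.2. Minimax Risk over Spectral Classes

**Theorem 4.1** (Exact minimax risk). *There is an absolute constant $C$ such that the following holds for all $d_1,d_2,m,n,\sigma$ and every spectral class $\mathbf T$.*

**I.** *We have $\Psi(\mathbf T)\asymp\mathcal B(\mathbf T)$ and*
$$\frac{\varepsilon^2\Psi(\mathbf T)}{1+Cd^{-1/32}}\le\mathfrak M(\mathbf T)\le(1+Cd^{-1/32})\,\varepsilon^2\Psi(\mathbf T).$$

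**II.** *The estimator of Section 5, which does not depend on $\mathbf T$, satisfies*
$$\sup_{\mathbf T}\mathbb E\|\hat{\underline{\mathbf L}}-\underline{\mathbf L}^*\|^2\le(1+Cd^{-1/32})\,\mathfrak M(\mathbf T)+C\varepsilon^2e^{-\sqrt d}.$$
*The last term can be omitted if some member of $\mathbf T$ has a slice with $\|X_i\|>1$.*

For the soft class, write $\rho=R/(d\varepsilon^2)^{p/2}$ and
$$\Gamma=\begin{cases}\min\{\rho,\ m^{1-q/p}\rho^{q/p},\ md_2\},&q\le p,\\ \min\{\rho^{q/p},\ \rho\, d_2^{1-p/q},\ md_2\},&q>p.\end{cases}$$

**Corollary 4.2** (Rates without side conditions). *For all parameter values, $\mathfrak M(\mathbf T_{0,0}(s,r))\asymp\varepsilon^2s(rd+\log(m/s))$ and*
$$\mathfrak M(\mathbf T_{p,q}(R))\asymp\min\Big\{R^{2/p},\ \varepsilon^2d\,\Gamma+R\big(\varepsilon^2\log_+(m\varepsilon^p/R)\big)^{1-p/2}\Big\}.$$

To state the constants, define
$$f(t)=\begin{cases}t,&t\le1,\\2-1/t,&t>1,\end{cases}\qquad h(t)=\begin{cases}0,&t\le1,\\t-1/t-2\log t,&t>1.\end{cases}$$
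Let $\tau(\lambda)$ be the solution $t\ge1$ of $h(t)=\lambda$. For $0<a<2$, let
$$\kappa_a=\max_{t>0}\frac{f(t)}{t^{a/2}}=\frac4{2+a}\Big(\frac{2a}{2+a}\Big)^{a/2}.$$
The maximum is attained at $t_a^\star=(2+a)/(2a)>1$. For a symmetric probability law $\mu$, let $F(\mu)=1-\frac{4\pi^2}3\int\varrho^3$, where $\varrho$ is the density of the free convolution of $\mu$ with the semicircle law on $[-2,2]$.

**Theorem 4.3** (Explicit constants). *Let $d_1=d_2=d\to\infty$, with $p,q$ fixed and all other parameters free to vary.*

**I.** *If $r=o(d)$, then*
$$\mathfrak M(\mathbf T_{0,0}(s,r))\sim\frac{\sigma^2}n\,srd\,\max\Big\{2,\ \tau\Big(\frac{2\log(m/s)}{rd}\Big)\Big\}.$$

**II.** *Let $\rho\le m$, $\tau_*=\tau(2\log(m/\rho)/d)$ and $\bar q=\max\{p,q\}$. Suppose that $\rho/\tau_*^{p/2}\to\infty$, and that either $q<p$ or $\rho^{q/p}=o(d)$. Then*
$$\mathfrak M(\mathbf T_{p,q}(R))\sim\frac{\sigma^2}n\,d\,\max\big\{\kappa_{\bar q}\,\rho^{\bar q/p},\ \rho\,\tau_*^{1-p/2}\big\}.$$

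**III.** *If $p\le q$, $\rho^{q/p}/d\to\alpha\in(0,\infty)$, $m\to\infty$ and $\log m=o(d)$, then*
$$\mathfrak M(\mathbf T_{p,q}(R))\sim\frac{\sigma^2}n\,d^2\,\sup\Big\{\sum_iF(\mu_i):\ \sum_i\Big(\int|x|^q\,d\mu_i\Big)^{p/q}\le\alpha^{p/q}\Big\},$$
*where the supremum is over finite families of symmetric laws.*

**I (Hard sparsity).** The two costs do not add. The risk is asymptotic to $2srd\,\varepsilon^2$ as long as $\log(m/s)\le\frac12h(2)rd\approx0.057\,rd$. This is also its value when $m=s$, where the support is known. Beyond that point the hardest slices lie just below the detection boundary. When $\log(m/s)\gg rd$, the risk becomes $2s\log(m/s)\,\varepsilon^2$.

**II and III (Soft sparsity).** In Part II the budget is spent either on singular values $\sqrt{d\,t^\star_{\bar q}}$ or on hidden rank-one slices. For the tubal nuclear norm, $\kappa_1=\frac43\sqrt{2/3}\approx1.089$. Part III treats an effective rank proportional to $d$, which is the scaling in condition (16) of Wang et al. (2026). Their case boundary $m=d^2$ is not a transition: the selection term does not affect the rate while $\log m\le d$.

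## 5. An Adaptive Algorithm

**Challenges.** An optimal test for a slice uses the likelihood ratio of its orbit prior, but the orbit is unknown. We learn this ratio by splitting the slice into independent copies and predicting each copy from the earlier ones.

Set $\eta=d^{-1/32}/8$ and $k=3+\lceil d^{1/8}\rceil$. Apply Steps 1–3 to each slice $Y=X+Z$.

1. **Split.** Draw standard Gaussian matrices $G_1,\dots,G_k$, with average $\bar G$, and set $W_a=Y+\sqrt k(G_a-\bar G)$. The $W_a$ are independent, with mean $X$ and entrywise variance $k$. Their average is $Y$.
2. **Denoise.** For $2\le a\le k$, let $(\mathbf u_j,\mathbf v_j)_{j\le d_2}$ be the ordered singular pairs of $W_1+\dots+W_{a-1}$. Let $\hat c$ be the Euclidean projection of $(\mathbf u_j^\top W_a\mathbf v_j)_j$ onto the nonincreasing sequences. Set $\hat X^{(a)}=\sum_j\hat c_j\mathbf u_j\mathbf v_j^\top$.
3. **Score.** With $Y'=(W_1+\dots+W_{k-1})/\sqrt{k(k-1)}$, let $T=\max\{T',T''\}$, where
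$$T'=\frac1k\sum_{a=2}^{k-2}\Big(\langle\hat X^{(a)},W_{a+1}\rangle-\tfrac12\|\hat X^{(a)}\|^2\Big),\qquad T''=\frac12\sum_j\big(\sigma_j(Y')-4\sqrt d\big)_+^2 .$$
4. **Select.** Sort the scores as $T_{(1)}\ge\dots\ge T_{(m)}$. Put $b_j=(\log(m/j)+5\sqrt d)/(1-\eta)$ and $\hat N=\max\{j:T_{(j)}\ge b_j\}$, with $\max\emptyset=0$. Estimate the $\hat N$ slices with the highest scores by their $\hat X^{(k)}$, and the others by zero. Multiply by $\varepsilon$ and apply $M^{-1}$.

The main cost is $O(mk)$ SVDs and isotonic regressions. Averaging over the auxiliary randomness can only reduce the risk, so randomization does not change $\mathfrak M$.

## 6. Conclusion

The minimax risk of a spectral class is determined by one detection quantity and one estimation quantity per slice, and it can be attained adaptively in polynomial time.

**Limitations and Open Questions.** (**i**) The exponent $1/32$ is not optimized, and we make no claim about performance at moderate $d$. (**ii**) Outside the regimes of Theorem 4.3, for example for hard sparsity with $r\asymp d$, Theorem 4.1 applies but we do not evaluate $\Psi$ in closed form. (**iii**) The analysis needs Gaussian noise of known variance and does not cover tensor completion.

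## A. Comparison with Prior Work

**Double Sparse Structures.** The closest result is Theorem 4.2 of Wang et al. (2026), which adapts the entropy method of Li et al. (2024) for $\ell_u(\ell_q)$ balls. Both give rates. Exact constants for sparse vectors are due to Donoho et al. (1992) and Donoho & Johnstone (1994). Abramovich et al. (2006) attained them adaptively with the Benjamini–Hochberg rule, of which Step 4 is an instance. Donoho et al. (2013) treat long unstructured blocks at a fixed sparsity fraction. Our lower bound modifies the classical prior that places one spike in each group of coordinates.

**Matrix Denoising.** We claim no novelty for the one-slice formulas. The function $f$ is the optimal shrinkage loss of Shabalin & Nobel (2013) and Gavish & Donoho (2017). Sublinear-rank spherical integrals, which underlie $h$, were analyzed in the symmetric case by Husson & Ko (2025). The formula for $F$ appears in Maillard et al. (2022) and Pourkamali et al. (2024); see Troiani et al. (2022) for rectangular matrices. We prove the versions we need, since we must allow unbounded spectra. The band reduction in Lemma B.4 follows Bloemendal & Virág (2016).

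**Algorithmic Ingredients.** Gaussian splitting is a standard device (Nemirovski, 2000). Bartz (2016) combined cross-validation with isotonic regression for covariance eigenvalues. Predictive likelihood ratios go back at least to Dawid (1984), and the link between prediction error and information to Duncan (1970). Our contribution is the exact treatment of selection and denoising together.

## B. Additional Lemmas

The likelihood ratio of the orbit prior is $\Lambda_X(Y)=\mathbb E_{X^\circ}\exp(\langle X^\circ,Y\rangle-\|X\|^2/2)$. Its logarithm is convex, rotation invariant and $\|X\|$-Lipschitz, and has the posterior mean as its gradient. Thus $\log\Lambda_X(X+Z)$ has mean $\mathcal K(X)$ and, by the Gaussian Poincaré inequality, variance at most $\|X\|^2$. An equivariant estimator has the same risk at $X$ as under the orbit prior.

Let $e_X(u)=\mathcal R(\sqrt uX)/u$ be the Bayes risk at noise variance $1/u$. It is nonincreasing in $u$. The I-MMSE identity (Guo et al., 2005) reads
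$$\mathcal K(\sqrt uX)=\frac12\int_0^u\big(\|X\|^2-e_X(w)\big)\,dw. \tag{1}$$
The integrand is nonnegative and nondecreasing. Hence, for $0<u<1$,
$$\mathcal K(\sqrt uX)\le u\mathcal K(X)\le\frac u2\|X\|^2,\qquad \|X\|^2-e_X(u)\le\frac{2\mathcal K(X)}{1-u}. \tag{2}$$

### B.1. Finite-Dimensional Bounds

**Lemma B.1.** *For every $X$,*
$$\mathcal K(X)\le\frac3{2d}\|X\|_{\rm sp}^2\|X\|^2,\qquad \|X\|^2-\mathcal R(X)\le\frac{12}d\|X\|_{\rm sp}^2\|X\|^2. \tag{3}$$
*Moreover, $\Psi\asymp\mathcal B$ for every spectral class.*

*Proof.* Let $G=UP$ be the polar decomposition of a $d\times d$ standard Gaussian matrix. Then $U$ is Haar and independent of $P$, and $\mathbb EP=c_dI$. We have $\mathbb E\operatorname{tr}P^2=d^2$ and $\mathbb E\operatorname{tr}P^4\le3d^3$, so Hölder's inequality gives $c_d^2\ge d/3$. By Jensen's inequality, for any $Q$,
$$\mathbb Ee^{\langle U,Q\rangle}\le\mathbb Ee^{\langle G,Q\rangle/c_d}\le e^{3\|Q\|^2/(2d)}.$$
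Now $\mathcal K(X)\le\log\mathbb E\Lambda_X(Z)^2=\log\mathbb Ee^{\langle U,XVX^\top\rangle}$, which gives the first bound. The second follows from (2), applied to $\sqrt2X$ with $u=1/2$.

Cap the singular values of $X$ at $\sqrt{d/24}$. By (3), the resulting matrix $X'$ satisfies
$$\mathcal R(X')\ge A(X)/48. \tag{4}$$
Rescaling $X$ to have energy $\min\{\|X\|^2,\ell\}$ gives a hidden slice. Both operations preserve $\mathbf T$, so $\Psi\ge c\mathcal B$.

Conversely, let $r=\#\{j:\sigma_j(X)>\sqrt d\}$ and $Y=X+Z$. By Weyl's inequality, $Y_{[r]}-X_{[r]}$ has spectral norm at most $2\sqrt d+2\|Z\|_{\rm sp}$. Its rank is at most $2r$. Therefore $\mathcal R(X)\le\mathbb E\|Y_{[r]}-X\|^2\le CA(X)$. If $X$ is hidden, (2) with $u=1/2$ then gives $\|X\|^2\le4\ell+CA(X)$. In both cases $\psi_\ell(X)\le CB(X)$. ∎

**Lemma B.2** (Denoising). *Let $\Delta(X)=7k\log(ed)\,(d^{2/3}+A(X)/d)$. For $2\le a\le k$,*
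$$\mathbb E\big[\|\hat X^{(a)}-X\|^2\mid W_1,\dots,W_{a-1}\big]\le\|X\|^2+k\log(ed), \tag{5}$$
$$\mathbb E\|\hat X^{(a)}-X\|^2\le e_X\big((a-1)/k\big)+\Delta(X). \tag{6}$$

*Proof.* Given the earlier copies, the vector projected in Step 2 has law $\mathcal N(c,kI)$, where $c_j=\mathbf u_j^\top X\mathbf v_j$. Theorem 3.2 of Bellec (2018) implies that, for arbitrary $c$ and every nonincreasing $w$ with $N(w)$ distinct values, $\mathbb E\|\hat c-c\|^2\le\|w-c\|^2+kN(w)\log(ed)$. Adding $\|X\|^2-\|c\|^2$ to both sides bounds the conditional risk by
$$\Big\|\sum_jw_j\mathbf u_j\mathbf v_j^\top-X\Big\|^2+kN(w)\log(ed). \tag{7}$$
The choice $w=0$ gives (5).

For (6), draw $X$ from its orbit prior. The average of the earlier copies is $\bar W=X+Z/\sqrt u$, with $u=(a-1)/k\ge1/k$. The posterior mean $D=\mathbb E[X\mid\bar W]$ is the gradient of a convex rotation-invariant function of $\bar W$. Hence $D=\sum_j\sigma_j(D)\mathbf u_j\mathbf v_j^\top$, with the coefficients in decreasing order (Lewis, 1995).

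Obtain $w$ by rounding these coefficients down to multiples of $\sqrt k\,d^{-1/6}$. By orthogonality of conditional expectation, the first term of (7) has mean at most $e_X(u)+kd^{2/3}$.

Let $r=\#\{j:\sigma_j(X)>\sqrt d\}\le A(X)/d$. Since $D-X=(Z-\mathbb E[Z\mid\bar W])/\sqrt u$, we have $\mathbb E\sigma_{r+1}(D)\le5\sqrt{kd}$. Thus $\mathbb EN(w)\le r+1+5d^{2/3}$, which proves (6). ∎

**Lemma B.3** (Scoring). *The score $T$ depends only on $W_1,\dots,W_{k-1}$, and:*

(a) *if $X=0$, then $\mathbb P(T\ge x)\le2e^{-x}$ for $x>0$;*

(b) $\mathbb E(\mathcal K(X)-T)_+\le2\|X\|^2/k+\Delta(X)$;

(c) $\|X\|^2\le C(A(X)+T+\zeta^2)$ *for a random variable $\zeta$ with $\mathbb E\zeta^2\le2$.*

*Proof.* Write $Y'=\sqrt{1-1/k}\,X+Z'$. Let $\mathcal O$ be the spectral-norm ball of radius $4\sqrt d$, so that $T''=\frac12\operatorname{dist}(Y',\mathcal O)^2$. Let $\zeta=\operatorname{dist}(Z',\mathcal O)$. Since $\mathbb P(Z'\in\mathcal O)\ge1/2$, Gaussian isoperimetry gives $\mathbb P(\zeta^2/2\ge x)\le e^{-x}$. When $X=0$, successive conditioning gives $\mathbb Ee^{T'}=1$. This proves (a). Part (c) follows from $\operatorname{dist}(\sqrt{1-1/k}\,X,2\mathcal O)\le\sqrt{2T''}+\zeta$.

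For (b), use (6), and then (1) with its nondecreasing integrand:
$$\mathbb ET'=\frac1{2k}\sum_{a=2}^{k-2}\big(\|X\|^2-\mathbb E\|\hat X^{(a)}-X\|^2\big)\ge\mathcal K(X)-\frac{3\|X\|^2}{2k}-\frac\Delta2 .$$
The law of $T'$ is constant along the orbit, so we may work under the orbit prior. The likelihood ratio of $(W_1,\dots,W_k)$ against $X=0$ is then $\Lambda_X(Y)$. Hence $\mathbb Ee^{T'-\log\Lambda_X(Y)}=1$, and so $\mathbb E(T'-\log\Lambda_X(Y))_+\le1$. It follows that
$$\mathbb E(\log\Lambda_X(Y)-T')_+\le\frac{3\|X\|^2}{2k}+\frac\Delta2+1 .$$
Finally, $\mathbb E|\log\Lambda_X(Y)-\mathcal K(X)|\le\|X\|\le\|X\|^2/(2k)+k/2$, and $1+k/2\le\Delta/2$. ∎

### B.2. Limits for One Square Slice

The next two lemmas are used only for Theorem 4.3. Here $d_1=d_2=d\to\infty$. Write $\theta_j=\sigma_j(X)/\sqrt d$, $t_j=\theta_j^2$ and $H=(X+Z)/\sqrt d$. Odd functions act on matrices through their singular values.

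**Lemma B.4** (Sublinear rank).

(a) *Along any sequence with $A(X)=o(d^2)$,*
$$\mathcal R(X)\le(1+o(1))\,d\sum_jf(t_j),\qquad \mathcal K(X)\ge\frac d2\sum_jh(t_j)-o(\|X\|^2).$$

(b) *If $X$ has rank $r=o(d)$ and $t_1=\dots=t_r=t>1$ is fixed, then $\mathcal R(X)\sim rd\,f(t)$ and $\mathcal K(X)\sim rd\,h(t)/2$.*

*Proof.* **Step 1: Band reduction.** Take $X$ diagonal and fix a large integer $K$. Divide the indices into $K$ blocks of size $N=\lfloor d/K\rfloor$ and a remainder.

For $j=1,\dots,K-1$ in turn, consider the part of block row $j$ of $Z$ to the right of the diagonal block. It is an $N\times(d-jN)$ Gaussian matrix $G$. Rotate the later columns so that it becomes $((GG^\top)^{1/2},0)$, and treat block column $j$ in the same way. The trailing submatrix remains standard Gaussian, and the first block of coordinates is never moved.

With probability tending to one, all singular values of each such $G$ are within $2\sqrt N$ of $\sqrt{d-jN}$, and the diagonal blocks and the final corner have norm $O(\sqrt N)$. Also $\theta_{N+1}\to0$. On this event, the rotated $H$ is within $CK^{-1/2}$ in spectral norm of
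$$H_0=\bigoplus_{j\le N}(J_K+\theta_je_1e_1^\top)\oplus0 .$$
Here $J_K$ is the symmetric tridiagonal $K\times K$ matrix with zero diagonal and off-diagonal entries $\sqrt{1-j/K}$.

**Step 2: One block.** Let $S(y)=\operatorname{sign}(y)\sqrt{(y^2-4)_+}$. The function $y-S(y)$ is continuous and vanishes at infinity, so it is a uniform limit of polynomials in $(y\pm\mathrm i)^{-1}$. By the resolvent identity, $S$ is uniformly continuous in spectral norm on self-adjoint operators, with a dimension-free modulus. By symmetric dilation the same holds for all matrices.

Put $S_\theta=S(J_K+\theta e_1e_1^\top)$. Row sums show that $S_\theta=0$ for $\theta\le1$. Interlacing shows that $\operatorname{rank}S_\theta\le1$ for all $\theta$. We claim that, uniformly in $\theta>1$,
$$\|S_\theta-\theta e_1e_1^\top\|^2\le f(\theta^2)+o_K(1), \tag{8}$$
where $o_K(1)\to0$ as $K\to\infty$.

Fix a small $\delta>0$. For $\theta\le1+\delta$ we have $\|S_\theta\|\le C\sqrt\delta$, so (8) holds with error $C\sqrt\delta$. For $\theta\ge1+\delta$, consider the unit vector $w=\sqrt{1-\theta^{-2}}\,(1,\theta^{-1},\theta^{-2},\dots)$. It is an eigenvector of $J_\infty+\theta e_1e_1^\top$ with eigenvalue $\theta+1/\theta$, where $J_\infty$ has all off-diagonal entries equal to one. Padding $J_K$ with zeros, we have $\|(J_K-J_\infty)w\|\to0$ uniformly in such $\theta$.

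A symmetric perturbation of norm $o_K(1)$ therefore makes $w$ an exact eigenvector of $J_K+\theta e_1e_1^\top$ with the same eigenvalue. Hence $\|S_\theta w-(\theta-1/\theta)w\|=o_K(1)$. Since $S_\theta$ is symmetric of rank at most one and $\theta-1/\theta\ge\delta$, this gives $\|S_\theta-(\theta-1/\theta)ww^\top\|=o_K(1)$. Finally $\|(\theta-1/\theta)ww^\top-\theta e_1e_1^\top\|^2=2-\theta^{-2}$. Letting $\delta\to0$ proves (8).

**Step 3: Proof of (a).** Let $P=X/\sqrt d$, $r=\#\{j:\theta_j>1\}=o(d)$ and $P'=P-P_{[r]}$. Estimate $P$ by $S(H)_{[r]}$. Put $D=S(H)_{[r]}-P_{[r]}$ and $D_0=S(H_0)-P_{[r]}$. Both have rank at most $2r$, and $\|D_0\|_{\rm sp}\le C$. On the event of Step 1, $\|D-D_0\|_{\rm sp}=o_K(1)$.

The matrix $D_0$ is orthogonal to the components $r<j\le N$ of $P'$, and the rest of $P'$ has spectral norm $o(1)$. Since $\|P'\|_{\rm sp}\le1$, (8) gives
$$\|D-P'\|^2\le\|D_0\|^2+\|P'\|^2+o_K(1)\,r\le\sum_jf(t_j)+o_K(1)\,r .$$
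Weyl's inequality always gives $\|D\|_{\rm sp}\le4+2\|Z\|_{\rm sp}/\sqrt d$, so the complementary event adds $o(r)$ to the expectation. As $r\le\sum_jf(t_j)$, letting $d\to\infty$ and then $K\to\infty$ proves the bound on $\mathcal R$.

That bound holds along every sequence, hence uniformly over $\sqrt uX$ with $0<u\le1$. Insert it in (1) and use $\int_0^tf(x)\,dx/x=t-h(t)$ to obtain the bound on $\mathcal K$.

**Step 4: Proof of (b).** Let $\theta=\sqrt t$ and fix $z>\theta+1/\theta$. The Schur test with the positive vector $w$ gives $\|H_0\|_{\rm sp}\le\theta+1/\theta$. So $\|H\|_{\rm sp}\le\theta+1/\theta+o_{\mathbb P}(1)$.

Let $G,G'$ be independent $d\times r$ standard Gaussian matrices. Then $\mathbb E(G^\top G)^{1/2}=c_{d,r}I$ with $c_{d,r}\sim\sqrt d$. Put $\beta=\theta d/c_{d,r}^2$, so that $\beta\to\theta$. When $\|H\|_{\rm sp}<z$, a Gaussian integral followed by Jensen's inequality over the two positive polar factors gives
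$$\det\big(\beta^2(z^2-H^\top H)\big)^{-r/2}=\mathbb E_{G,G'}\,e^{\beta\langle G,HG'\rangle-\frac{\beta z-1}2(\|G\|^2+\|G'\|^2)}\ge\Lambda_X(\sqrt dH)\,e^{rd(t/2-\beta z+1)}.$$
By the quarter-circle law, $\frac1{2d}\log\det(z^2-H^\top H)$ converges in probability to the logarithmic potential of the semicircle law at $z$. As $z\downarrow\theta+1/\theta$, this potential tends to $\log\theta+1/(2t)$. Hence $\log\Lambda_X\le rd\,(h(t)/2+o_{\mathbb P}(1))$.

The variance of $\log\Lambda_X$ is at most $rdt$, so the same bound holds for its mean. With (a), $\mathcal K/(rd)\to h(t)/2$. By (1), $\mathcal K$ is convex in $t$ with derivative $(rd-\mathcal R/t)/2$. Derivatives of convex functions converge wherever the limit is differentiable, so $\mathcal R/(rd)\to t(1-h'(t))=f(t)$. ∎

**Lemma B.5** (Linear rank). *If the empirical law of the numbers $\pm\theta_j$ converges weakly to $\mu$, then $\mathcal R(X)/d^2\to F(\mu)$.*

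*Proof.* We use three known facts.

- The symmetrized singular value law $\nu_d$ of $H$ converges in probability to the free convolution $\nu$ of $\mu$ with the semicircle law (Benaych-Georges, 2009).
- The law $\nu$ has a bounded density $\varrho$ (Biane, 1997).
- The odd function $\xi(y)=2\,\mathrm{p.v.}\!\int d\nu(x)/(y-x)$ satisfies $\|\xi\|_\nu^2=\frac{4\pi^2}3\int\varrho^3$ (Voiculescu, 1993).

Here $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm. Let $g\in C_c^\infty$ be odd and $\phi=\sqrt d\,g(H)$, viewed as a function of $Z$. The divergence formula for spectral maps (Candès et al., 2013) gives
$$\operatorname{div}\phi=d^2\iint\frac{g(x)-g(y)}{x-y}\,d\nu_d\,d\nu_d+O(d).$$
Gaussian integration by parts gives $\mathbb E(\langle Z,\phi\rangle-\operatorname{div}\phi)^2\le\mathbb E\|\phi\|^2+\mathbb E\|\nabla\phi\|^2=O(d^2)$. Hence $\langle Z,\phi\rangle/d^2\to\langle g,\xi\rangle_\nu$ in $L^2$.

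Under the orbit prior, write $\mathbb E[Z\mid H]=\sqrt d\,\gamma(H)$, where the odd function $\gamma$ depends on $H$. Then $\mathcal R/d^2=1-\mathbb E\|\gamma\|_{\nu_d}^2$. Conditioning the previous limit on $H$ gives $\langle\gamma,g\rangle_{\nu_d}\to\langle\xi,g\rangle_\nu$ in probability. Taking $g$ close to $\xi$ shows that $\|\gamma\|_{\nu_d}\ge\|\xi\|_\nu-o_{\mathbb P}(1)$.

As in Lemma B.2, we can take $y-\gamma(y)$ nondecreasing. Also $|\gamma|\le\mathbb E[\|Z\|_{\rm sp}\mid H]/\sqrt d$, which is at most $3$ with probability tending to one. Such functions have uniformly bounded variation on bounded intervals, and $\nu$ has no atoms. Approximate them by step functions on a fine partition, and smooth these. For each $\delta>0$ this gives a fixed finite set of functions $g$ which, with probability tending to one, contains one with $\|\gamma-g\|_{\nu_d}\le\delta$. For that $g$,
$$\|\gamma\|_{\nu_d}^2\le\langle\gamma,g\rangle_{\nu_d}+3\delta\le\|\xi\|_\nu(\|\gamma\|_{\nu_d}+\delta)+3\delta+o_{\mathbb P}(1).$$
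So $\|\gamma\|_{\nu_d}\to\|\xi\|_\nu$ in probability. The bound on $|\gamma|$ supplies uniform integrability. ∎

## C. Proofs of the Main Results

Throughout, $\varepsilon=1$, $s=s(\mathbf T)$ and $\omega=1-4\eta\in[1/2,\,1-1/k]$. Call a slice *informative* if $\mathcal K(X)>\eta^2\|X\|^2$. By (3) and (2),
$$X\text{ informative}\ \Rightarrow\ A(X)\ge\tfrac23\eta^2d\ \text{ and }\ \mathcal K(X)\ge\tfrac23\eta^4d, \tag{9}$$
$$X\text{ not informative}\ \Rightarrow\ e_X(\omega)\ge(1-\eta)\|X\|^2. \tag{10}$$

### C.1. Lower Bound in Theorem 4.1

Suppose first that $d\ge d_0$, and fix a member $(X_i)$ of $\mathbf T$. Let $\mathcal H$ be the set of its slices that are both hidden and informative.

**Step 1: The prior.** If $\mathcal H$ is nonempty, then (9) gives $\ell\ge\frac23\eta^4d$, and $1<\|X_i\|^2\le\ell/\eta^2$ for $i\in\mathcal H$. Thus $|\mathcal H|\le s$, while at least $m-s$ slices have norm at most one. From the latter, assign $N=\lfloor m/s\rfloor-1\ge e^\ell/2$ *hosts* to each $i\in\mathcal H$, so that the groups are disjoint.

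Independently in each group, swap slice $i$ with a uniformly chosen host. Then multiply all $m$ slices by $\sqrt\omega$ and rotate them independently. This prior is supported on $\mathbf T$.

A slice outside the groups is visible or not informative. By monotonicity of $e_X$ or by (10), its Bayes risk is
$$\omega\,e_{X_i}(\omega)\ge\omega(1-\eta)\,\psi_\ell(X_i).$$

**Step 2: The chosen host cannot be identified.** Label one group $0,\dots,N$, with $0\in\mathcal H$. Write $\Lambda_j=\Lambda_{\sqrt\omega X_j}$, and let $J$ be the chosen host. Let $Q$ be the product law with pure noise at position $0$ and likelihood ratio $\Lambda_j$ at each position $j\ge1$. Given $J=j$, the density with respect to $Q$ is
$$L_j=\Lambda_0(Y_j)\Lambda_j(Y_0)/\Lambda_j(Y_j).$$
Let $\pi_j$ be the posterior probability that $J=j$. Since $\sum_j\pi_j=1$, for every $x>0$,
$$\mathbb E\sum_j\pi_j^2=\mathbb E\pi_J\le\mathbb P(L_J>x)+\frac1N\sum_j\mathbb E_Q\big[\pi_jL_j\mathbf 1_{L_j\le x}\big]\le\mathbb P(L_J>x)+\frac xN. \tag{11}$$

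Jensen's inequality gives $\Lambda_j\ge e^{-1/2}$ for hosts. So, given $J=j$,
$$\log L_j\le\log\Lambda_0(Y_j)+\log\Lambda_j(Y_0)+\tfrac12 .$$
The right side has mean at most $\omega\ell+1$, by (2), and variance at most $\ell/\eta^2+1$. Take $x=e^{(1-\eta)\ell}$. By Chebyshev's inequality, (11) is at most $C/(\eta^4\ell)+2e^{-\eta\ell}$, which is at most $\eta$ for $d\ge d_0$.

**Step 3: Risk in a group.** Split the signal in the group into the moved slice and the hosts. By Step 2, the posterior mean of the first part has expected squared norm at most $\eta\omega\|X_0\|^2$. For the second part, revealing $J$ can only increase this quantity, and (3) then bounds it by $\frac{12}d\,\omega\sum_{j\ge1}\|X_j\|^2$.

The Bayes risk equals the energy minus the expected squared norm of the posterior mean. It is therefore at least
$$(1-C\eta)\sum_{j\ge0}\|X_j\|^2\ge(1-C\eta)\sum_{j\ge0}\psi_\ell(X_j).$$
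Summing over all slices and taking the supremum over $\mathbf T$ gives $\mathfrak M\ge(1-C\eta)\Psi$.

**Step 4: Small dimensions.** For $d<d_0$ it suffices to prove $\mathfrak M\ge c\mathcal B$. Independent orbit priors and (4) give $\mathfrak M\ge\sum_iA(X_i)/48$. We have $\min\{\|X_i\|^2,\ell\}\le64A(X_i)$ unless $\ell>64$ and $\|X_i\|>1$.

If $\ell>64$, replace the slices of norm at most one by zero, and rescale the others to have energy $\min\{\|X_i\|^2,\ell\}$. Swap each of these with one of $N$ zero hosts, and rotate. Now $\log L_J$ has mean at most $\ell/2$ and variance at most $\ell$. With $x=e^{3\ell/4}$, (11) is at most $16/\ell+2e^{-\ell/4}\le1/2$. The Bayes risk is thus at least half the energy. ∎

### C.2. Upper Bounds in Theorem 4.1

Fix a member $(X_i)$ of $\mathbf T$. Call a slice *clear* if it is informative and $\sqrt\omega X_i$ is visible. By (9), (2) and the choice of $k$ and $\eta$, a clear slice satisfies
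$$\Delta(X_i)\le C\eta^4A(X_i),\qquad \ell<\omega\mathcal K(X_i),\qquad \ell+\sqrt d\le CB(X_i). \tag{12}$$
The first bound uses $k\log(ed)\,d^{2/3}\le C\eta^6d$, which holds because $\frac18+\frac23<1-\frac6{32}$.

**Step 1: Decomposition.** Selection depends only on the first $k-1$ copies of the slices. By (5), a slice that is not clear has risk at most
$$\|X_i\|^2+k\log(ed)\,\mathbb P(i\text{ selected}).$$
For such a slice, $\|X_i\|^2\le(1+C\eta)\psi_\ell(\sqrt\omega X_i)$, by Definition 3.2 or by (10).

By (6), a clear slice has risk at most
$$e_{X_i}(\omega)+\Delta(X_i)+\|X_i\|^2\,\mathbb P(i\text{ not selected}),$$
and here $e_{X_i}(\omega)=\psi_\ell(\sqrt\omega X_i)/\omega$. The tensor $(\sqrt\omega X_i)$ belongs to $\mathbf T$, and $\mathcal B\le C\Psi$. So the total risk is at most
$$(1+C\eta)\Psi+k\log(ed)\,\mathbb E\hat N+\mathbb E\sum_{i\text{ clear, not selected}}\|X_i\|^2. \tag{13}$$

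**Step 2: The number of selections.** Call a slice *weak* if $\|X_i\|^2\le2\eta\sqrt d$. The number $N_1$ of other slices is at most $\mathcal B/(2\eta\sqrt d)$. For a weak slice, Hölder's inequality for the Gaussian likelihood ratio and Lemma B.3(a) give
$$\mathbb P(T_i\ge b_j)\le(2e^{-b_j})^{1-\eta}\,e^{\|X_i\|^2/(2\eta)}\le2e^{-4\sqrt d}\,j/m .$$
If $\hat N=j>2N_1$, then at least $\lceil j/2\rceil$ weak slices have scores at least $b_j$. By independence and a union bound, this has probability at most $(4e^{1-4\sqrt d})^{\lceil j/2\rceil}$. Hence $\mathbb E\hat N\le2N_1+Ce^{-4\sqrt d}$. The middle term of (13) is therefore at most $C\eta\mathcal B+Ce^{-\sqrt d}$.

**Step 3: Clear slices with low scores.** Let $x=s/(d^3(1+\ell))$ and $j_0=\lceil x\rceil$. Then
$$(1-\eta)\,b_{j_0}\le\ell+\log(1+\ell)+3\log d+5\sqrt d .$$
For a clear slice and $d\ge d_0$, (9) and (12) bound the right side by $(1-2\eta)\mathcal K(X_i)$. So $b_{j_0}\le(1-\eta)\mathcal K(X_i)$. Lemma B.3(b) and Markov's inequality give
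$$\mathbb P(T_i<b_{j_0})\le\frac{2\|X_i\|^2/k+\Delta(X_i)}{\eta^3\|X_i\|^2}\le C\eta .$$
For $d<d_0$ the bound $C\eta$ is trivial. By Lemma B.3(c), (9) and (12),
$$\mathbb E\big[\|X_i\|^2\mathbf 1_{T_i<b_{j_0}}\big]\le C\eta\,(A(X_i)+b_{j_0})+C\le C\eta B(X_i).$$

**Step 4: Unselected clear slices with high scores.** If an unselected slice has the $j$-th largest score, that score is below $b_j$. If it is also at least $b_{j_0}$, then $j<j_0$, that is, $j<x$. There are no such slices when $x\le1$.

Otherwise $s>1$, and hence $s\le\mathcal B$. By Lemma B.3(c) and $A\le d^2$, the expected total energy of these slices is at most
$$C\sum_{j<x}(d^2+b_j)+C\,\#\{\text{clear slices}\}.$$
Since $\sum_{j<x}\log(m/j)\le x\log(em/x)$, the first term is at most $Cxd^2(1+\ell)=Cs/d$. The second is at most $C\eta\mathcal B$ by (9).

**Step 5: Conclusion.** The risk of the estimator is at most $(1+C\eta)\Psi+Ce^{-\sqrt d}$. If some member of $\mathbf T$ has a slice of norm greater than one, then $\mathcal B\ge1$ and the last term is absorbed. Otherwise (3) shows that the zero estimator has risk at most $\Psi+12\mathcal B/d$. Together with Section C.1, this proves both parts. ∎

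### C.3. Proof of Corollary 4.2

By Theorem 4.1 it suffices to evaluate $\mathcal B$. For the hard class, $\mathcal B=s(rd+\log(m/s))$.

For the soft class, $\mathcal B\le2\sup\sum_i\|X_i\|^2\le2R^{2/p}$. If $\rho\le1$, one rank-one slice has $A=R^{2/p}$. Also $d\Gamma\ge R^{2/p}$, so the formula holds.

Let $\rho>1$, and let $x_i$ be the Schatten-$q$ quasi-norm of $X_i/\sqrt d$. Then $\sum_ix_i^p\le\rho$ and $A(X_i)/d\le\min\{x_i^2,x_i^q,d_2\}$.

- If $q\le p$, this minimum is at most $x_i^p$, and $\sum_ix_i^q\le m^{1-q/p}\rho^{q/p}$.
- If $q>p$, it is at most $x_i^pd_2^{1-p/q}$, and $\sum_ix_i^q\le\rho^{q/p}$.

So $\sum_iA(X_i)\le d\Gamma$. This is attained up to a constant factor with all nonzero singular values equal to $\sqrt d$:

- For $q\le p$, use $\lfloor\rho\rfloor$ rank-one slices if $\rho\le m$. Otherwise use $m$ slices of rank $\min\{d_2,\lfloor(\rho/m)^{q/p}\rfloor\}$.
- For $q>p$, use one slice of rank $\lfloor\rho^{q/p}\rfloor$ if $\rho^{q/p}\le d_2$. Otherwise use $\min\{m,\lfloor\rho d_2^{-p/q}\rfloor\}$ full-rank slices.

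Next, $s=\min\{m,\lceil R\rceil-1\}$. Thus $\ell_0:=\log_+(m/R)$ satisfies
$$\ell_0\le\ell\le\ell_0+\log2. \tag{14}$$
Hence $B(X_i)\le2A(X_i)+\|X_i\|^p\ell_0^{1-p/2}$, which gives the upper bound. If $\ell_0>0$, put $\ell_1=\max\{\ell_0,1\}$ and take $\lfloor R\ell_1^{-p/2}\rfloor\le m$ rank-one slices of energy $\ell_1$. If that number is zero, take one slice of energy $R^{2/p}$. This gives $\mathcal B\ge\frac12\min\{R^{2/p},R\ell_0^{1-p/2}\}$. ∎

### C.4. Proof of Theorem 4.3

By Theorem 4.1 it suffices to evaluate $\Psi$, and we may pass to subsequences freely. The function $h$ is convex, with $h'(t)=(1-1/t)^2$ for $t\ge1$, and $\tau(\lambda)\ge\lambda$. We use two facts.

**(F1)** *If $h(t)\le\lambda+o(t+\tau(\lambda))$, then $t\le(1+o(1))\tau(\lambda)$.* Indeed, for each $\delta>0$ there is $c_\delta>0$ such that $h(t)-\lambda\ge c_\delta t$ whenever $t\ge(1+\delta)\tau(\lambda)$.

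**(F2)** *Let $r=o(d)$, $\lambda=2\ell/(rd)$ and $\liminf\tau(\lambda)>1$. Then there is a hidden rank-$r$ slice with $t_1=\dots=t_r\sim\tau(\lambda)$.* If $\lambda\to\infty$, take $t_j=\lambda$ and use $\mathcal K\le\|X\|^2/2$. If $\tau(\lambda)$ has a finite limit, Lemma B.4(b) allows every fixed value between one and that limit.

**Part I.** Here $\Psi=s\sup\{\psi_\ell(X):\operatorname{rank}X\le r\}$. Let $\lambda=2\ell/(rd)$. By Lemma B.4(a), a visible slice costs at most $(2+o(1))rd$. For a hidden slice, put $\bar t=\|X\|^2/(rd)$. The same lemma and Jensen's inequality give $h(\bar t)\le\lambda+o(\bar t)$, so $\bar t\le(1+o(1))\tau(\lambda)$ by (F1). The first bound is attained by Lemma B.4(b) with $t$ large. The second is attained by (F2) whenever it exceeds the first.

**Part II.** Let $\lambda=2\ell/d$ and $\tau=\tau(\lambda)$. By (14), $\ell=\log(m/\rho)+O(\log d)$, so $\tau\sim\tau_*$.

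For the lower bound, use $\psi_\ell\ge\mathcal R$ and Lemma B.4(b) at $t=t^\star_{\bar q}$. If $q\le p$, take $\lfloor\rho t^{-p/2}\rfloor$ rank-one slices. If $q>p$, take one slice of rank $\lfloor\rho^{q/p}t^{-q/2}\rfloor$. This gives the first term of the maximum. The second matters only when $\liminf\tau>1$. In that case take $\lfloor\rho t^{-p/2}\rfloor$ hidden rank-one slices with $t\sim\tau$, from (F2).

For the upper bound, put $D=\max\{\kappa_{\bar q}\rho^{\bar q/p-1},\tau^{1-p/2}\}\ge1$. It suffices to show that every sequence of slices with $x=(\sum_j\theta_j^q)^{1/q}\le\rho^{1/p}$ satisfies
$$\psi_\ell(X)\le(1+o(1))\,dDx^p. \tag{15}$$
Let $E=\sum_jt_j\le x^2$. Since $\psi_\ell(X)\le dE\le dE^{1-p/2}x^p$, (15) holds whenever $E\le(1+o(1))\tau$.

*Case 1: $\liminf A(X)/d^2>0$.* Then $\liminf x^q/d>0$. The hypotheses force $q<p$, so $d^2=o(dx^p)$. We may therefore assume that $\psi_\ell(X)/d^2\to\infty$. Since $\mathcal R\le d^2$, the slice is hidden. Now (2) and $e_X(u)\le d^2/u$, with $u\to0$ slowly, give $E\le(1+o(1))\lambda$. So (15) holds.

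*Case 2: $A(X)=o(d^2)$.* By Lemma B.4(a), uniformly in $u\le1$,
$$\mathcal R(\sqrt uX)\le(1+o(1))\,d\kappa_{\bar q}x^{\bar q}\le(1+o(1))\,dDx^p .$$
This proves (15) for visible slices. It also covers hidden slices with $E/\tau\to\infty$: these have $\mathcal K=o(\|X\|^2)$, so (2) gives $\|X\|^2\sim\mathcal R(\sqrt uX)$ when $u\to1$ slowly.

It remains to treat hidden slices with $E/\tau\to\beta\in(1,\infty)$. For these, Lemma B.4(a) gives $\sum_jh(t_j)\le\lambda+o(\tau)$.

- If $q\le p$, then $E\le t_1^{1-p/2}x^p$, and $t_1\le(1+o(1))\tau$ by (F1).
- If $q>p$ and $\tau$ is bounded, then $E=O(x^p)$, while $D\to\infty$.
- If $q>p$ and $\tau\to\infty$, use $t-h(t)\le C_qt^{q/2}$. It gives $C_qx^q\ge(\beta-1-o(1))\tau$. Hence $E/x^p=O(\tau^{1-p/q})=o(D)$.

This proves (15).

**Part III.** By (3), a hidden slice has
$$\mathcal K\le\min\{\ell,\ 3\|X\|^4/(2d)\}\le\|X\|^2\sqrt{3\ell/(2d)}=o(\|X\|^2).$$
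By (2) and closure under shrinking, $\Psi\sim\sup_{\mathbf T}\sum_i\mathcal R(X_i)$. Put $z_i=d^{-1}\sum_j\theta_j(X_i)^q$. The constraint becomes $\sum_iz_i^{p/q}\le\rho d^{-p/q}$, and the right side tends to $\alpha^{p/q}$.

Given a feasible finite family $(\mu_i)$, take the $\theta_j(X_i)$ to be lower quantiles of $|x|$ under $\mu_i$, multiplied by a factor tending to one so that the constraint holds. Lemma B.5 gives the lower bound.

For the upper bound, take nearly maximizing tensors and order their slices by decreasing $z_i$. By tightness and a diagonal argument, we may assume that for each $i$ the value $z_i$ converges and the spectral law converges to some $\mu_i$, with $\int|x|^qd\mu_i\le\lim z_i$. For fixed $I$, the first $I$ slices contribute $d^2(\sum_{i\le I}F(\mu_i)+o(1))$.

The remaining slices have $A(X_i)/d^2\le z_i\le(\alpha+o(1))I^{-q/p}$. By Lemma B.4(a), for large $d$ they contribute at most $(\kappa_q+o_I(1))\,d^2\sum_{i>I}z_i$, where $o_I(1)\to0$ as $I\to\infty$. If $p<q$, then $\sum_{i>I}z_i\le(\alpha+o(1))I^{1-q/p}$, which vanishes as $I\to\infty$.

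If $p=q$, the variational problem can itself spend the remaining budget at rate $\kappa_q$. To see this, let $\mu^\delta$ put mass $\delta/2$ at each of $\pm\sqrt{t_q^\star}$ and the rest at zero. Lemmas B.5 and B.4(b), with $\delta\to0$ slowly, give $F(\mu^\delta)/\int|x|^qd\mu^\delta\to\kappa_q$. Append copies of $\mu^\delta$ to $\mu_1,\dots,\mu_I$ until the budget is used, and let $\delta\to0$ and then $I\to\infty$. ∎
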